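# Which Feasible Sets Admit a Kuhn–Tucker Invex Objective?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bestuzheva and Hijazi determined when a given concave objective has no spurious Karush–Kuhn–Tucker (KKT) points on a non-convex planar set. We fix only the feasible set and ask whether *any* concave objective has a single KKT point on it. In the plane, such an objective exists exactly when the set has no *belt*, an obstruction defined by linear objectives alone. A similar criterion identifies the possible optimizers, and the objectives with a prescribed optimizer form a convex cone. For piecewise polynomial constraints, both criteria can be checked in polynomial time. In three dimensions the cone property fails and both existence problems are NP-hard, even with one constraint.

## Notations

| Symbol | Meaning |
|---|---|
| $\operatorname{conv}S$ | convex hull of $S$ |
| $c\cdot y$, $\lVert y\rVert$ | dot product and Euclidean norm |
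| $c$ | a vector, also viewed as the function $y\mapsto c\cdot y$ |
| $t_+$ | $\max(t,0)$ |
| $F$, $N(u)$ | feasible set and its normal cone at $u$ |
| LICQ | linear independence of the active constraint gradients |

## 1 Introduction

Local solvers return KKT points, and in a convex program these points are globally optimal. Some programs with non-convex constraints keep this guarantee. Building on Hanson's work [12], Martin gave the property a name.

**Definition 1** [13]. A problem is *Kuhn–Tucker invex* (KT-invex) when all its KKT points are globally optimal.

Martin characterized KT-invexity by the existence of a field of feasible ascent directions, called a kernel. Bestuzheva and Hijazi [3] gave a boundary test for the maximization of a concave function over a connected planar set. Later work gives sufficient conditions in optimal control [1], path conditions excluding spurious local optima [17], explicit kernels [14], and topological consequences of invexity [16]. In these results the objective is part of the data.

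When the test of [3] fails, either the objective or the feasible set may be responsible. This suggests the following question.

> Given a feasible set, is there a concave objective for which the problem is KT-invex with a unique optimizer? Which points can be that optimizer?

Uniqueness excludes trivial answers such as constant objectives. The closest work we know concerns polygons and polyhedra, and searches a finite-dimensional family of objectives. Mold filling uses linear functions [6], and beacon attraction uses distances to a point [4]. We are not aware of a treatment of all concave objectives.

Section 2 defines belts and shows that they are obstructions. Section 3 derives a kernel from shortest paths, and Section 4 uses it to construct objectives. Section 5 proves the main theorem, which answers both questions in the plane. Section 6 gives the planar algorithm and proves NP-hardness in three dimensions. Section 7 concludes.

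## 2 Conditions on the feasible set

We study the problem
$$\max\ f(y)\quad\text{s.t.}\quad g_i(y)\le0\ \ (i=1,\dots,m),\quad y\in\mathbb R^n. \tag{NLP}$$
An *objective* is a concave $C^1$ function on $\mathbb R^n$. The feasible set $F$ is always assumed to be *regular*: the $g_i$ are $C^2$, the set is nonempty, compact and connected, and LICQ holds at each of its points. These are the assumptions on $F$ made in [3] for planar problems.

For $u\in F$, let $N(u)$ be the cone generated by the gradients of the active constraints, and put
$$\Gamma=\{(u,c): u\in F,\ c\in N(u)\}.$$
Thus $u$ is a KKT point exactly when $(u,\nabla f(u))\in\Gamma$. By LICQ, $\Gamma$ is closed, $N(u)\ne\mathbb R^n$, and local maximizers are KKT points. If $d$ is the initial velocity of a $C^1$ path in $F$ starting at $u$, then
$$c\cdot d\le0\qquad\text{for all }c\in N(u). \tag{1}$$

**Definition 2.** For $x\in F$, let $\mathcal C(x)$ be the set of objectives whose only KKT point is $x$. The point $x$ is *realizable* if $\mathcal C(x)\neq\emptyset$.

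Equivalently, $f\in\mathcal C(x)$ when (NLP) is KT-invex with unique optimizer $x$. Except in Example 2 and Section 6.2, we take $n=2$.

### 2.1 Belts

**Definition 3.** A nonempty compact convex set $K$ is a *belt* if every $c\in\mathbb R^2$ attains its minimum over $K$ at some point $u$ with $(u,c)\in\Gamma$. For $x\in F$, it is an *$x$-belt* if every $c$ attains its minimum over $K$ at such a point or at $x$.

Informally, the boundary of a belt turns only where it wraps around the infeasible region. Its straight parts may cross that region freely.

Every belt is an $x$-belt for every $x$. A belt is never a single point, whereas $\{x\}$ is always an $x$-belt.

**Lemma 1.**

1. In Definition 3 it suffices to consider a dense set of vectors $c$.
2. Every $x$-belt lies in $\operatorname{conv}F$. If $x_k\to x$, a Hausdorff limit of $x_k$-belts is an $x$-belt.
3. Let $u\neq x$ be an extreme point of an $x$-belt $K$. Then $(u,c)\in\Gamma$ for every $c$ that is minimized over $K$ at $u$.

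*Proof.* Every linear function attains its minimum over an $x$-belt at a point of $F$, which gives the inclusion in part 2. The rest of parts 1 and 2 holds because limits of minimizers are minimizers and $\Gamma$ is closed.

For part 3, first let $c\ne0$. Its minimizers form a point or a segment with endpoint $u$. Choose $c'$ whose unique minimizer among them is $u$. As $t\downarrow0$, the minimizers of $c+tc'$ over $K$ tend to $u$, so they eventually differ from $x$. Closedness gives $(u,c)\in\Gamma$. Some nonzero $c$ is minimized at $u$, so $u\in F$, which settles the case $c=0$. ∎

### 2.2 Necessary condition for realizability

**Theorem 1** (Necessary condition). *If there is an $x$-belt $K\neq\{x\}$, then $x$ is not realizable.*

*Proof.* Suppose $f\in\mathcal C(x)$. The set $K$ has an extreme point other than $x$. It is feasible by Lemma 1, so its value is smaller than $f(x)$. Being concave, $f$ attains its minimum over $K$ at an extreme point $u$, and hence $u\ne x$. By first-order optimality, $\nabla f(u)$ is minimized over $K$ at $u$. Lemma 1 makes $u$ a second KKT point, a contradiction. ∎

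A *hole* is a bounded component of $\mathbb R^2\setminus F$.

**Lemma 2.** *The closed convex hull of a hole $O$ is a belt.*

*Proof.* Let $u$ minimize $c\neq0$ over $\overline O$. Then $u\in\partial F$. By LICQ, $F$ is locally diffeomorphic to a half-plane or a quadrant at $u$. Its complement is therefore connected in a suitable neighborhood of $u$, and coincides there with $O$. Hence all nearby points $y$ with $c\cdot(y-u)<0$ are feasible. Each active gradient at $u$ must then be a positive multiple of $c$, so $c\in N(u)$. ∎

Sets without holes can also have belts.

**Example 1.** From the disc of radius $5$ about the origin, remove the open unit discs centered at $(\pm2,0)$. Also remove a thin open parabolic region with vertex $(-2,0)$ and axis direction $(1,1)$, and its reflection through the origin. The result is a regular Z-shaped set without holes, defined by five quadratic constraints.

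The two outer unit semicircles remain feasible, so the convex hull of the two unit circles is a belt. Every concave objective therefore has at least two KKT points on this set.

## 3 Shortest paths

### 3.1 Regularity

Locally, $F$ is the image of a convex polyhedron under a $C^2$ diffeomorphism. Hence $F$ has positive reach [11], its path metric is continuous, and shortest paths exist. We parametrize them by arc length. If $F$ has no hole, it is homeomorphic to a closed disc. We use the following known facts.

**Theorem 2.**

1. [11] *The nearest-point map $\pi$ onto $F$ is single-valued and continuous near $F$, and $y-\pi(y)\in N(\pi(y))$.*
2. [8] *A shortest path $\gamma$ in $F$ has an absolutely continuous derivative, and $\gamma''(s)\in N(\gamma(s))$ almost everywhere.*
3. [7], see also [5]. *If $F$ has no hole, the shortest path between two of its points is unique.*

Write $\gamma''=\sum\mu_i\nabla g_i$, summing over the active constraints. Since $(g_i\circ\gamma)''=0$ almost everywhere on $\{g_i\circ\gamma=0\}$,
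$$\|\gamma''\|^2=-\sum\mu_i\,\gamma'^{\,T}\nabla^2g_i\,\gamma'\le\kappa\|\gamma''\|.$$
By LICQ and compactness, $\kappa>0$ can be chosen independently of $\gamma$. Thus $\gamma'$ is $\kappa$-Lipschitz.

Suppose $F$ has no hole and fix $x\in F$. For $u\in F\setminus\{x\}$, let $\eta(u)$ be the initial velocity of the shortest path from $u$ to $x$. The Lipschitz bound, the Arzelà–Ascoli theorem and uniqueness show that $\eta$ is continuous.

### 3.2 Behavior of a concave function on a shortest path

**Lemma 3.** *Let $\gamma$ be a shortest path starting at $u$. If $c\cdot\gamma'(0)=0$ and $c\notin N(u)$, then $c\cdot(\gamma(s)-u)\le0$ for all small $s\ge0$.*

*Proof.* Consider a constraint $g_i$ that is active at $\gamma(s_k)$ for some sequence of positive times $s_k\to0$. Then $g_i(u)=0$ and $\nabla g_i(u)\cdot\gamma'(0)=0$. In the plane this forces $c=\mu\nabla g_i(u)$, and $\mu<0$ because $c\notin N(u)$. So $c\cdot\nabla g_i<0$ near $u$.

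The other constraints are inactive for small $s>0$. Theorem 2 gives $c\cdot\gamma''\le0$ almost everywhere near $0$. Integrating twice proves the claim. ∎

**Theorem 3.** *Let $F$ have no hole. An objective $f$ belongs to $\mathcal C(x)$ if and only if*
$$\nabla f(u)\cdot\eta(u)>0\qquad\text{for all }u\in F\setminus\{x\}. \tag{2}$$

*Proof.* If (2) holds, (1) excludes every KKT point other than $x$. A maximizer exists, so $f\in\mathcal C(x)$.

Conversely, let $f\in\mathcal C(x)$ and let $\gamma:[0,L]\to F$ be the shortest path from $u\neq x$ to $x$. Put $\varphi=f\circ\gamma$ and suppose $\varphi'(0)\le0$. Let $s_0$ be the last minimizer of $\varphi$. Then $s_0<L$, and $\varphi'(s_0)=0$ even if $s_0=0$.

The point $\gamma(s_0)$ is not a KKT point, so Lemma 3 applies there with $c=\nabla f(\gamma(s_0))$. For $s$ slightly larger than $s_0$, concavity gives
$$\varphi(s)\le\varphi(s_0)+c\cdot(\gamma(s)-\gamma(s_0))\le\varphi(s_0).$$
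This contradicts the choice of $s_0$. ∎

One field of feasible directions thus serves every objective in $\mathcal C(x)$. In particular, $\mathcal C(x)$ is closed under addition. This fails in three dimensions.

**Example 2.** Consider the regular set
$$F=\{y\in\mathbb R^3:\ \pm y_1+y_2^2\le1,\ \ -1\le y_3\le y_2^2+y_2\}$$
and the objectives $f_\pm=y_3\pm y_1$. At a KKT point of either, the upper bound on $y_3$ is active with multiplier $1$. The multipliers of the first two constraints satisfy
$$|\mu_+-\mu_-|=1,\qquad 2y_2(\mu_++\mu_--1)=1.$$
Both multipliers and $y_2$ are therefore positive, so the only KKT point is $(0,1,2)$. Yet $f_++f_-$ has the spurious local maximizer $(0,-1,0)$.

## 4 Construction of the objective

In this section $F$ has no hole and $x\in F$ is fixed. Let $\mathcal H$ be the set of $C^\infty$ convex functions $h\ge0$ on $\mathbb R^2$ such that $h(x)=0$ and
$$\nabla h(u)\cdot\eta(u)<0\quad\text{whenever }u\in F\text{ and }h(u)>0. \tag{3}$$
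Since $\nabla h$ vanishes at the zeros of $h$, we have $\nabla h\cdot\eta\le0$ throughout $F\setminus\{x\}$. Let $K_0$ be the set of common zeros of $\mathcal H$.

We use a summation device familiar from Conley's construction of Lyapunov functions [9]. Countably many sets $\{h_j>0\}$, with $h_j\in\mathcal H$, cover the complement of $K_0$. For positive weights that decrease fast enough, $h=\sum\varepsilon_jh_j$ converges locally uniformly with all derivatives. This function belongs to $\mathcal H$ and has zero set exactly $K_0$. We keep it fixed below.

**Lemma 4.** *The set $K_0$ is an $x$-belt. If $K_0\ne\{x\}$, it contains a shortest path of positive length ending at $x$.*

*Proof.* Fix a smooth convex function $\psi$ that vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$. If $\ell$ is affine and $\ell\le0$ on $F$, then $\psi\circ\ell\in\mathcal H$. Hence $K_0\subset\operatorname{conv}F$, and $K_0$ is compact and convex.

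Along a shortest path to $x$ we have $\gamma'=\eta(\gamma)$, so $h$ does not increase. Thus $K_0$ contains the shortest path from any point of $K_0\cap F$ to $x$.

Let $c$ have a unique minimizer $u\ne x$ over $K_0$. We claim that
$$u\in F\quad\text{and}\quad c\cdot\eta(u)\le0. \tag{4}$$
Otherwise $u$ has an open neighborhood $U\not\ni x$ with $c\cdot\eta>0$ on the possibly empty set $U\cap F$. For small $\delta>0$, the function $\ell(y)=\delta-c\cdot(y-u)$ is negative on $K_0\setminus U$. Put
$$\tilde h=\psi\circ\ell+Mh,\qquad M>0.$$
Then $\tilde h(x)=0$. We check (3) on three parts of $F$.

- Where $\ell\le0$, the function $\tilde h$ and its gradient agree with those of $Mh$.
- On $U\cap\{\ell>0\}$, the derivative of $\psi\circ\ell$ along $\eta$ is negative and that of $h$ is nonpositive.
- The set $(F\setminus U)\cap\{\ell\ge0\}$ is compact and misses $K_0$. On it, $\nabla h\cdot\eta$ is bounded above by a negative constant, so (3) holds for large $M$.

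Hence $\tilde h\in\mathcal H$. But $\tilde h(u)>0$ and $u\in K_0$. This contradiction proves (4).

The shortest path $\gamma$ from $u$ to $x$ lies in $K_0$, so $c\cdot(\gamma(s)-u)>0$ for $s>0$. Together with (4), this gives $c\cdot\gamma'(0)=0$. Lemma 3 now implies $c\in N(u)$.

Vectors with a unique minimizer are dense, so $K_0$ is an $x$-belt by Lemma 1. If $K_0\neq\{x\}$, some such minimizer differs from $x$, and $\gamma$ is the required path. ∎

**Lemma 5.** *If $K_0=\{x\}$, then $\mathcal C(x)$ contains a strongly concave polynomial.*

*Proof.* For $u\in F$ near $x$, the shortest path to $x$ has length $L\le1/\kappa$, so
$$(x-u)\cdot\eta(u)=\int_0^L\gamma'(s)\cdot\gamma'(0)\,ds\ge\tfrac12L\ge\tfrac12\|u-x\|.$$
Outside this neighborhood, $\nabla h\cdot\eta$ is bounded above by a negative constant. Hence, for small $\delta>0$, the function $f(y)=-h(y)-\delta\|y-x\|^2$ satisfies $\nabla f(u)\cdot\eta(u)\ge a\|u-x\|$ on $F\setminus\{x\}$, for some $a>0$.

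Let the disc of radius $R$ about $x$ contain $F$. Then (2) survives every perturbation that is $C^2$-small on this disc and has zero gradient at $x$. Approximate $f$ in $C^2$ on the disc of radius $2R$ by a polynomial $P$ with $\nabla P(x)=0$ and $\nabla^2P\preceq-\delta I$ there. Consider
$$P(y)-\left(\frac{\|y-x\|^2}{2R^2}\right)^k.$$
As $k\to\infty$, the subtracted convex term tends to zero in $C^2$ on the smaller disc. Its Hessian eventually dominates $\nabla^2P+\delta I$ outside the larger disc. For large $k$ the polynomial is thus strongly concave and satisfies (2). ∎

## 5 Realizability on sets without belts

### 5.1 The largest $x$-belt

Let $K(x)$ be the closed convex hull of the union of all $x$-belts. It is itself an $x$-belt. Indeed, the minimum of $c$ over $K(x)$ is approached by points $u_k$ with $u_k=x$ or $(u_k,c)\in\Gamma$, and we can pass to a convergent subsequence.

**Lemma 6.** *If no point of $F$ is realizable, then $F$ has a belt.*

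*Proof.* Suppose there is no belt. By Lemma 2 there is no hole. For $x\in F$, define the open convex cone
$$W(x)=\operatorname{int}\{c:\ x\text{ minimizes }c\text{ over }K(x)\}.$$
It is nonempty, since otherwise $K(x)$ would be a belt by Lemma 1. Each $c\in W(x)$ has $x$ as its unique minimizer over $K(x)$.

By Lemmas 4 and 5, $K(x)$ contains a shortest path of positive length starting at $x$. Its initial velocity $d$ satisfies $c\cdot d>0$ for all $c\in W(x)$. By (1),
$$W(x)\cap N(x)=\emptyset. \tag{5}$$

Next we show that each $c\in W(x)$ belongs to $W(x')$ for all feasible $x'$ near $x$. If not, there are $x_k\to x$ and $c_k\to c$ such that $x_k$ does not minimize $c_k$ over $K(x_k)$. Some minimizer $u_k$ then satisfies $(u_k,c_k)\in\Gamma$. Pass to a subsequence along which $u_k\to u$ and $K(x_k)$ converges. By Lemma 1, $u\in K(x)$. Also $c\cdot u\le c\cdot x$, so $u=x$. This gives $c\in N(x)$, contradicting (5).

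A partition of unity now yields a continuous selection $c(x)\in W(x)$. For small $t>0$, the map $x\mapsto\pi(x+tc(x))$ is a continuous map of the topological disc $F$ into itself. By Brouwer's theorem it has a fixed point. There $c(x)\in N(x)$, again contradicting (5). ∎

### 5.2 The main theorem

**Theorem 4.** *Let $F\subset\mathbb R^2$ be regular.*

1. *Some concave objective has a single KKT point on $F$ if and only if $F$ has no belt.*
2. *A point $x\in F$ is realizable if and only if $\{x\}$ is the only $x$-belt.*
3. *If $x$ is realizable, $\mathcal C(x)$ is the convex cone of objectives satisfying (2), and it contains a strongly concave polynomial.*

*Proof.* Theorem 1 gives necessity in parts 1 and 2, and Lemma 6 gives sufficiency in part 1. If $\{x\}$ is the only $x$-belt, there is no belt and hence no hole. Lemma 4 gives $K_0=\{x\}$. Lemma 5 and Theorem 3 complete parts 2 and 3. ∎

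## 6 Application

We now study the complexity of deciding realizability. The input is a regular set whose constraints are $C^2$ and piecewise polynomial. The pieces and the inequalities defining their domains are listed explicitly, in dense encoding with rational coefficients.

### 6.1 Problems with two degrees of freedom

**Theorem 5.** *For $n=2$, one can decide in polynomial time whether $F$ has a realizable point, and whether a given rational point $x\in F$ is realizable.*

*Proof.* Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and consider the pairs $(\nu,u)$ with $(u,-\nu)\in\Gamma$. For the second question, add all pairs $(\nu,x)$. There are finitely many corners, and every other boundary point has one unit normal. These pairs therefore form a compact semialgebraic set of dimension at most one.

Cut the circle at finitely many directions so that, over each open arc, this set consists of disjoint analytic branches $u(\theta)$. Each branch has limits at the ends of its arc.

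Along a branch, an active constraint is at its maximum value $0$, so its gradient is orthogonal to $u'$. Hence $\nu\cdot u'=0$, and we may write $u'=r\nu'$. The function $p=\nu\cdot u$ satisfies
$$p'=\nu'\cdot u,\qquad p''+p=r.$$
Since $u=p\nu+p'\nu'$, distinct branches cannot have the same $p$ on an interval. After further cuts, their functions $p$ differ everywhere on each arc, and each $r$ has constant sign.

Form a directed graph on the branches with $r\ge0$. Join a branch ending at $\theta$ to one starting there when $u(\theta+)-u(\theta-)$ is a nonnegative multiple of $\nu'(\theta)$. This says that $p$ is continuous and that $p'$ does not jump downward.

A closed path going once around the circle gives a periodic function with $p''+p\ge0$ as a distribution. Such a function is the support function of a compact convex set, whose support points are the $u(\theta)$. By Lemma 1, this set is a belt (for the second question, an $x$-belt). Conversely, the support function of any such set agrees at each $\theta$ with some branch. By continuity it follows one branch on each arc, and by convexity it gives a closed path.

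By Theorem 4, it remains to look for a closed path going once around, other than the constant path at $x$. This is a reachability problem. All the sets and comparisons above have first-order definitions with a bounded number of variables. Cylindrical decomposition therefore constructs the graph in polynomial time [2]. ∎

### 6.2 Problems with three degrees of freedom

Satisfiability remains NP-complete for formulas with a planar incidence graph in which each clause has two or three variables, and each variable occurs twice positively and once negatively [10]. Take two disjoint copies of such a formula.

We build $F$ from thin convex *rooms*, each attached to the rest of the set by a *door*. An objective without spurious KKT points must be larger somewhere at a door than in the rooms behind it. Some doors are segments, and the position of the maximum along such a door encodes a truth value.

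**The polytope.** Replace each clause by an oriented cycle with one node per literal, drawing a cycle of length two as a single edge. Write $v'$ for the successor of $v$. Each variable becomes a node $w$. Join $w$ to $v$ and $v'$ whenever the literal of $v$ involves that variable. Call the triangle $vv'w$ the *ear* of $v$, and let $s=\pm1$ be the sign of the literal. By planarity, all ears can be drawn as faces.

At $w$, two angles lie between the negative ear and a positive ear. Insert a *link node* in each, joined to $w$ and to the two clause nodes bounding that angle. Call these link nodes $b$ and $b'$. Every clause containing the variable now has a node adjacent to $b$ or $b'$.

Add edges to obtain a simple triangulation. It can be realized in polynomial time as the boundary of a convex polytope $\Delta$ with integer vertices [15]. Identify nodes with vertices, and translate so that their centroid is $0$.

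For each $w$, take rational vectors $\alpha,\alpha'$ whose sets of maximizers on $\Delta$ are the edges $wb$ and $wb'$. They lie in the relative interiors of two different faces of the normal cone at $w$. Their span thus strictly separates the normals of the facets at $w$ on the two sides of the path $bwb'$. We can therefore choose the sign of $e=e_w=\pm\,\alpha\times\alpha'$ so that
$$\nu\cdot(se)<0\quad\text{for each ear at }w\text{, with outer normal }\nu\text{ and sign }s. \tag{6}$$

**Doors, stalks and rooms.** Let $\rho,\varepsilon>0$ be small, with $\varepsilon\|e_w\|<\rho$ for all $w$. The door of a variable node is the segment $D_w=[w-\varepsilon e,w+\varepsilon e]$. For every other node, $D_v=\{v\}$. The *stalk* of $v$ is $S_v=\operatorname{conv}(D_v\cup\{0\})$.

A room of $v$ is a set $\operatorname{conv}(D_v\cup T)$, where $T$ is called its *target*. There are two kinds.

- An *edge room* toward $q$ has as its target the cube of half-side $\rho$ centered at $(v+q)/2$. A variable node has one toward each of its link nodes. A link node has one toward each of its two clause nodes.
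- Each clause node $v$ has an *ear room*, whose target is the point $z_v=\frac13\left(v+v'+w+\frac12s\varepsilon e\right)$.

Stalks and rooms are called *bodies*. Let $Q$ consist of $0$ and the endpoints of all doors.

**Lemma 7.** *The following hold for sufficiently small $\rho$, and then for sufficiently small $\varepsilon$.*

1. *Let $H$ be the convex hull of a subset of $Q$. A room of $v$ meets $H$ only within $D_v$ in each of these cases:*
   - *(a) it is an edge room toward $q$, and the subset omits the endpoints of $D_q$;*
   - *(b) it is an ear room, and the subset omits $v'$;*
   - *(c) it is an ear room, and the subset omits $w-s\varepsilon e$.*
2. *If $|t|\le1$ and $st\le0$, then $z_v$ is interior to $\operatorname{conv}\{0,v,v',w+t\varepsilon e\}$.*
3. *Distinct stalks meet only at $0$. A room of $v$ meets $S_v$ only in $D_v$, and misses the bodies of all other nodes.*

*Proof.* For (a), perturb a linear function exposing the edge $vq$ to obtain $\ell$ with
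$$\ell(q)>\ell(v)>\ell(r)\quad\text{for }r=0\text{ and for all other nodes }r.$$
We can make $\ell$ constant on $D_v$: for the edge $wb$ use $\alpha-\delta\alpha'$ with $\delta>0$ small, and proceed symmetrically for $wb'$.

For (b), use $\ell=\nu+\delta\ell'$, where $\nu$ is the outer normal of the ear, $\ell'(w-v)=-1$ and $\ell'(v'-v)=2$. In both (a) and (b), for small parameters, $\ell>\ell(v)$ on the target and $\ell\le\ell(v)$ on $H$. This proves these two cases.

Next, $z_v$ differs from the centroid of $v,v',w+t\varepsilon e$ by
$$\tfrac13\varepsilon\left(\tfrac12-st\right)se.$$
By (6), this small displacement points toward the side of the triangle containing $0$ when $st\le0$. This proves part 2. When $t=s$ it points to the other side. In case (c), $H$ lies in the closed half-space containing $0$ bounded by the plane of this triangle, so (c) follows.

As $\rho,\varepsilon\to0$, each room tends to a half-edge or to a segment from a node to the centroid of its ear. No edge or ear is used by two nodes, so this limit misses the limiting bodies of the other nodes. The doors have disjoint radial projections, so stalks meet only at $0$. Finally, the assertion about $S_v$ is a case of part 1. ∎

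**The constraint.** Put $D_0=\{0\}$, and let $U_v$ be the closed $\tau$-neighborhood of $D_v$. Choose $\tau$ small enough that:

- the sets $U_v$, including $U_0$, are pairwise disjoint and miss the targets, and $U_0$ misses the rooms;
- the target of an edge room from $v$ toward $q$ contains $(U_v+U_q)/2$;
- part 2 of Lemma 7 survives moving each of the four vertices by at most $\tau$.

Describe each body $P$ by a bounded number of rational affine inequalities $\ell_{P,j}\le0$, and set
$$\phi_P=\frac1{\sigma_P}\sum_j(\ell_{P,j})_+^3,\qquad g=1-\sum_P(2-\phi_P)_+^3,\qquad F=\{g\le0\}.$$
Here $\sigma_P=\sigma$ for stalks and $\sigma_P=\sigma'$ for rooms. Each $\phi_P$ is convex, and $g$ is $C^2$ and piecewise polynomial of degree at most nine. The set $F$ contains the bodies and is covered by the compact *thickenings* $P^+=\{\phi_P\le2\}$, which shrink to $P$ as $\sigma_P\to0$.

By Lemma 7 and compactness, we can choose $\sigma$, and then $\sigma'$, so that the following hold.

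**(A)** Distinct thickened stalks meet only in $U_0$. A thickened room of $v$ meets $S_v^+$ only in $U_v$. It misses $U_0$ and the thickened bodies of all other nodes.

**(B)** For each room $P$ of $v$ and each $H$ as in part 1 of Lemma 7, the set $P^+\cap\{\phi_{S_v}\ge1\}$ misses $H$.

**Lemma 8.** *The set $F$ is regular and can be constructed in polynomial time.*

*Proof.* Call $P$ *active* at $y$ if $\phi_P(y)<2$. By (A), the active bodies have a common point $a$. It can be any point of $D_v$ if a room of $v$ is active, and it can be $0$ otherwise. By convexity, each active $\phi_P$ is at most $\phi_P(y)$ on $[y,a]$. So this segment is feasible whenever $y$ is. The union of the bodies is connected, and hence so is $F$.

If $g(y)=0$, then all $\phi_P(y)\ge1$ and some body is active. Convexity gives
$$\nabla g(y)\cdot(a-y)\le-3\sum_P(2-\phi_P(y))_+^2\,\phi_P(y)<0. \tag{7}$$
This proves LICQ.

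The parameters are chosen in the order $\rho,\varepsilon,\tau,\sigma,\sigma'$. By Carathéodory's theorem, the conditions on $H$ need only be checked for subsets of at most four points. Each parameter is therefore subject to polynomially many first-order conditions of bounded length, all true for its sufficiently small values. These conditions may quantify over the later parameters.

If the numbers already chosen have at most $\beta$ bits, quantifier elimination turns each condition into sign conditions on univariate polynomials of bounded degree with $O(\beta)$-bit coefficients. By Cauchy's root bound, the value $2^{-C\beta}$ works for an absolute constant $C$. There are five rounds, so all bit lengths are polynomial. In fixed dimension, the pieces of $g$ can be listed in polynomial time [2]. ∎

**Lemma 9.** *If the formula is satisfiable, then $0$ is realizable.*

*Proof.* Given a satisfying assignment, put $a_w=w+\varepsilon e$ for true variables and $a_w=w-\varepsilon e$ for false ones. Put $a_v=v$ for the other nodes.

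Order the nodes with clause nodes first, then link nodes, then variable nodes. Within each clause, start with a true literal and place each remaining node after its successor. Define
$$H_v=\operatorname{conv}\bigl(\{0,a_v\}\cup\{a_q:q\text{ is later than }v\}\bigr).$$
Let $X_v$ be the compact set of points with $g=0$ in the thickened rooms of $v$. Every room of $v$ falls under a case of part 1 of Lemma 7 with $H=H_v$. So (B) gives $X_v\cap H_v=\emptyset$.

For positive weights $\lambda_v$, consider the objective
$$f(y)=-\|y\|^2-\sum_v\lambda_v\operatorname{dist}(y,H_v)^2.$$
The value $f(a_v)$ depends only on the weights of nodes later than $v$. Choosing the weights from last to first, we can ensure that $f<f(a_v)$ on $X_v$.

Let $g(y)=0$. Take $a=a_v$ if a room of $v$ is active at $y$, and $a=0$ otherwise. Then $f(a)>f(y)$, so $\nabla f(y)\cdot(a-y)>0$. By (7), $y$ is not a KKT point. The only stationary point of $f$ is $0$, so $f\in\mathcal C(0)$. ∎

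**Lemma 10.** *If some point is realizable, then the formula is satisfiable.*

*Proof.* Let $f\in\mathcal C(x)$. Suppose $F=A\cup B$, where $A,B,U$ are compact, $\emptyset\neq A\cap B\subset U$, and $x\notin A\setminus U$. Then
$$f(z)<\max_{A\cap U}f\qquad\text{for all }z\in A\setminus U. \tag{8}$$
Otherwise $f$ would attain its maximum over $A$ in $A\setminus U$. That set is open in $F$, so there would be a second KKT point.

Let $A_v$ be the part of $F$ in the thickened bodies of $v$. By (A), $x$ belongs to $A_v\setminus U_0$ for at most one node $v$. Work in a copy of the formula that contains no such node.

Let $p_0$ maximize $f$ on $F\cap U_0$, and let $p_v$ maximize it on $A_v\cap U_v$. Apply (8) first to $A_v$ with $U=U_0$, and then to the part of $F$ in the thickened rooms of $v$ with $U=U_v$. This gives
$$f(p_0)>f(p_v)>f(z)\qquad\text{for every }z\text{ in a target of }v. \tag{9}$$
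If $v$ has an edge room toward $q$, we may take $z=(p_v+p_q)/2$. Concavity then yields
$$f(p_v)>f(p_q). \tag{10}$$

For each variable node $w$, choose $t\in[-1,1]$ with $\|p_w-w-t\varepsilon e\|\le\tau$. Declare the variable true when $t\ge0$.

In a given clause, let $v$ be a node with the smallest value $f(p_v)$, and let $w$ be its variable node. Then $f(p_{v'})\ge f(p_v)$. Applying (10) twice, from $w$ through a link node to this clause, gives $f(p_w)>f(p_v)$.

If the literal of $v$ were false, we would have $st\le0$ and hence $z_v\in\operatorname{conv}\{p_0,p_v,p_{v'},p_w\}$. Concavity would give $f(z_v)\ge f(p_v)$, contradicting (9). So every clause is satisfied. ∎

**Theorem 6.** *For $n=3$, it is NP-hard to decide whether a regular set has a realizable point, and whether a given point is realizable. This holds with a single $C^2$ piecewise polynomial constraint of degree at most nine.*

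*Proof.* By Lemmas 9 and 10, satisfiability is equivalent both to the realizability of $0$ and to the existence of a realizable point. The reduction takes polynomial time by Lemma 8. ∎

## 7 Conclusion

A feasible set can force every concave objective to have several KKT points, even when it has no holes. In the plane, belts account for all such sets and can be detected in polynomial time. In three dimensions, no polynomial-time test exists unless P = NP.

Two quantitative questions remain. Our construction does not bound the degree of the polynomial in Theorem 4. We also do not know whether Theorem 6 holds when all constraints are quadratic.
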